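\documentclass[preprint,authoryear,10pt]{elsarticle}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\HP}{\mathrm{HP}}
\newcommand{\ulci}{\mathrm{ULC}(\infty)}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Logarithmic stability of the Poincar\'e characterization of translated Poisson laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Poincar\'e constant of a non--negative, integer--valued random variable is at least its variance, with equality only for translated Poisson laws. We give a lower bound on the excess in terms of the mean and variance, which is asymptotically attained as the variance grows. We deduce that if the ratio of Poincar\'e constant to variance is at most $1+\delta$, then the largest possible total variation distance from the translated Poisson family is asymptotic to $1/(\sqrt{8\pi e}\log(1/\delta))$ as $\delta\to0$. This remains true under ultra log--concavity, and for sums of negatively associated indicators. A bound of order $\sqrt\delta$, as in the Gaussian case, is recovered by approximating with hyper--Poisson laws instead.
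\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $W$ take values in $\Z^+=\{0,1,\ldots\}$, with mean $\lambda$ and variance $v\in(0,\infty)$, and write $\Delta g(j)=g(j+1)-g(j)$. The Poincar\'e constant $R_W$ is the least $R$ such that
$$
\var g(W)\le R\,\ep[\Delta g(W)^2]\qquad\text{whenever }\ep[g(W)^2]<\infty\,.
$$
Linear functions show that $R_W\geq v$, and \citet{prakasa} proved that equality characterizes the integer translates of Poisson laws. We are concerned with the stability of this characterization, that is, with the relation between
$$
\delta_W=\frac{R_W}{v}-1\qquad\text{and}\qquad
D(W)=\inf_{k\in\Z,\ \mu>0}d_{TV}\big(W,\,k+\Po(\mu)\big)\,,
$$
where $d_{TV}(X,Y)=\sup_{A\subseteq\Z}|\pr(X\in A)-\pr(Y\in A)|$.

\citet{dj} showed that $v\le R_W\le\lambda$ under several forms of negative dependence, and that in general
\begin{equation}\label{eq:dj}
d_{TV}(W,\Po(\lambda))\le\frac{1-e^{-\lambda}}{\lambda}\Big\{|\lambda-R_W|+\sqrt{R_W}\sqrt{R_W-v}\Big\}\,.
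\end{equation}
They point out that closeness of $R_W$ to $\lambda$ is needed to distinguish a Poisson law from its translates. One might expect the term $|\lambda-R_W|$ to become unnecessary once translates are allowed, leaving $D(W)\le C\sqrt{\delta_W}$. We show that this is false, and that no positive power of $\delta_W$ bounds $D(W)$ up to a constant.

The obstruction is the fractional part $\alpha_W\in[0,1)$ of $\lambda-v$. It vanishes for translated Poisson laws, but the Poincar\'e constant is only exponentially weakly sensitive to it. For $v>0$ and $0<\alpha<1$, let
\begin{equation}\label{eq:L}
\eps=\eps(v,\alpha)=\min\Big\{\frac{\alpha^2}{4(v+1)},\frac{1-\alpha}{2}\Big\}\,,\qquad
L(v,\alpha)=\frac{4\eps\,v^{-\alpha-\eps}e^{-v}}{\Gamma(1-\alpha-\eps)}\,.
\end{equation}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $W$ has variance $v$ and $\alpha_W=\alpha\neq0$, then $R_W\ge v+L(v,\alpha)$.
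\item[(b)] For all sufficiently large $v$ and every $\alpha\in(0,1)$, there is an ultra log--concave $W$ with variance $v$, mean $v+\alpha$ and
$$R_W=v+(1+o(1))L(v,\alpha)\,,$$
where $o(1)\to0$ as $v\to\infty$, uniformly in $\alpha$.
\end{enumerate}
\end{theorem}

In particular, for fixed $\alpha\in(0,1)$ the infimum of $R_W-v$ is asymptotic to $\alpha^2v^{-1-\alpha}e^{-v}/\Gamma(1-\alpha)$. Our main result identifies the resulting modulus of stability.

\begin{theorem}\label{thm:main}
As $\delta\to0$,
$$
\sup\{D(W):\delta_W\le\delta\}\ \sim\ \frac{1}{\sqrt{8\pi e}\,\log(1/\delta)}\,.
$$
The same holds if the supremum is restricted to ultra log--concave $W$, or to sums of finitely many exchangeable, negatively associated indicators.
\end{theorem}

For each fixed variance a square root bound does hold, but its constant grows exponentially.

\begin{theorem}\label{thm:fixed}
Let $C(v)$ be the least constant such that $D(W)\le C(v)\sqrt{\delta_W}$ for all $W$ with variance $v$. Then $C(v)\le4(v+1)^{3/2}e^{v/2}$ for all $v>0$, and
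$$
C(v)\sim\frac1e\sqrt{\frac{v\,e^{v}}{2\pi\log v}}\qquad\text{as }v\to\infty\,.
$$
\end{theorem}

Section \ref{sec:pois} also shows how to repair the square root bound. By Proposition \ref{prop:hp}, every $W$ lies within $2\sqrt{\delta_W}$ of a translated hyper--Poisson law determined by $\lambda$ and $v$.

The continuous problem behaves quite differently. There, equality of the Poincar\'e constant and the variance characterizes the normal law \citep{borovkov}. \citet{utev} proved that a standardized random variable with Poincar\'e constant $1+\delta$ is within $3\sqrt\delta$ of the normal law in total variation. Square root bounds were obtained by \citet{cfp} in higher dimensions, and by \citet{serres} for invariant measures of certain diffusions. On the integers, the closest result we know of is (\ref{eq:dj}). Errors of order $1/v$ caused by rounding $\lambda-v$ are familiar in translated Poisson approximation \citep[see, for example,][]{barcek}. What is new here is the determination of how small $\delta_W$ can be in the presence of such an error.

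In Section \ref{sec:negdep} we construct negatively dependent laws whose Poincar\'e constants are known exactly. In Section \ref{sec:egs} we use them to prove Theorem \ref{thm:lower}(b), and compare them with (\ref{eq:dj}). Theorems \ref{thm:main} and \ref{thm:fixed} are proved in Section \ref{sec:pois}. Theorem \ref{thm:lower}(a) follows from a stronger statement, Theorem \ref{thm:strong}, proved in Section \ref{sec:proofs}.

The quantities $R_W$, $\delta_W$, $\alpha_W$ and $D(W)$ are unchanged by integer translation, and we use the same notation for translates which take negative values. We assume that $R_W<\infty$, since otherwise there is nothing to prove. We write $\|\alpha\|=\min\{\alpha,1-\alpha\}$ and $\gamma=(2\pi e)^{-1/2}$.

\section{Negative dependence and an extremal family}\label{sec:negdep}

\subsection{Laws with a prescribed Poincar\'e constant}

We choose the extremal function in the Poincar\'e inequality first, and then solve for the distribution. Let $\mu\ge2$ and $0\le\theta\le1$, and put
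$$
\eta=\min\Big\{\frac{\theta^2}{2(\mu+1)},1-\theta\Big\}\,,\qquad
b_1=\frac{\eta}{\mu-1}\,,\qquad b_0=\frac{\theta-b_1}{\mu-1}\,.
$$
Note that $0\le b_1\le\theta/6$ and $0\le b_0\le\theta/(\mu-1)$. Define
\begin{align*}
h_0&=1+b_0\,,& h_1&=1-b_1\,,& h_j&=1\quad(j\ge2)\,,\\
d_0&=0\,,& d_1&=1-\theta-\eta\,,& d_j&=j-\theta\quad(j\ge2)\,.
\end{align*}
Let $W_{\mu,\theta}$ have the mass function $(p_j)_{j\ge0}$ determined by
\begin{equation}\label{eq:rec}
\mu h_{j-1}p_{j-1}=d_jp_j\,,\qquad j\ge1\,.
\end{equation}
Thus $p_j>0$ for $j\ge1$, and $p_0=0$ exactly when $d_1=0$. The cases $\theta=0$ and $\theta=1$ give $\Po(\mu)$ and $1+\Po(\mu)$.

\begin{lemma}\label{lem:exact}
Let $W=W_{\mu,\theta}$. Then $R_W=\mu$, and
\begin{gather}
\ep W=\mu+\theta+b_0p_0-b_1(p_0+p_1)\,,\label{eq:mean}\\
0\le\mu-\var W\le\mu(b_0^2p_0+b_1^2p_1)\,.\label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
Let $r(0)=b_0-b_1$, $r(1)=-b_1$ and $r(j)=0$ for $j\ge2$, and let $g(j)=j-\mu-\theta-r(j)$. Substitution shows that $\Delta g(j)=h_j>0$ and $g(j)+\mu h_j=d_j$ for all $j\ge0$. By (\ref{eq:rec}),
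$$g(j)p_j=\mu(h_{j-1}p_{j-1}-h_jp_j)\,,$$
where the first term is absent for $j=0$. Summing gives $\ep g(W)=0$, which is (\ref{eq:mean}), and also $\sum_{l>j}g(l)p_l=\mu h_jp_j$. Summing by parts gives
\begin{equation}\label{eq:eigen}
\cov(g(W),f(W))=\mu\,\ep[\Delta g(W)\Delta f(W)]
\end{equation}
for $f$ of at most linear growth. The choice $f=g$ shows that $R_W\ge\mu$.

For the converse we use a standard Cauchy--Schwarz argument \citep[compare][]{klaassen,chen}. For any $f$,
\begin{align*}
\var f(W)=\sum_{i<l}p_ip_l(f(l)-f(i))^2
&\le\sum_{i<l}p_ip_l(g(l)-g(i))\sum_{j=i}^{l-1}\frac{\Delta f(j)^2}{h_j}\\
&=\sum_{j\ge0}\frac{\Delta f(j)^2}{h_j}\sum_{i\le j<l}p_ip_l(g(l)-g(i))\,.
\end{align*}
Since $\ep g(W)=0$, the last inner sum is $\sum_{l>j}g(l)p_l=\mu h_jp_j$. Hence $R_W\le\mu$.

Finally, (\ref{eq:eigen}) shows that $\mu\ep[\Delta f(W)^2]-\var f(W)$ is unchanged when $g$ is added to $f$. It therefore takes the same value at $f(j)=j$ as at $f=r$. So $\mu-\var W=\mu(b_0^2p_0+b_1^2p_1)-\var r(W)$, and (\ref{eq:var}) follows because $R_W\ge\var W$.
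\end{proof}

\subsection{Ultra log--concavity}

\begin{definition}
A mass function $(p_j)$ on $\Z^+$ is ultra log--concave, or $\ulci$, if its support is an interval and $j!\,p_j$ is log--concave.
\end{definition}

This property implies the size--bias ordering assumed by \citet{dj}.

\begin{lemma}\label{lem:ulc}
$W_{\mu,\theta}$ is $\ulci$. If $\theta>0$ and $d_1>0$, then the ratios $jp_j/p_{j-1}$, $j\geq1$, are strictly decreasing.
\end{lemma}

\begin{proof}
The ratios equal $\mu jh_{j-1}/d_j$, the first being infinite if $d_1=0$. We have
$$
\frac{h_0}{d_1}\ge\frac1{1-\theta}\ge\frac{2h_1}{2-\theta}\ge\frac3{3-\theta}\ge\frac4{4-\theta}\ge\cdots\,,
$$
where the third inequality is equivalent to $b_1\le\theta/(6-2\theta)$. For $0<\theta<1$, all the inequalities after the first are strict.
\end{proof}

\subsection{Negative association}

\begin{definition}
Indicators $X_1,\ldots,X_n$ are negatively associated if any two increasing functions of disjoint subsets of them have non--positive covariance.
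\end{definition}

We use the following consequence of Theorem 2.7 of \citet{pemantle}. If $X_1,\ldots,X_n$ are exchangeable indicators, and $\pr(\sum_iX_i=j)/\binom nj$ is log--concave in $j$ with no internal zeros, then they are negatively associated.

\begin{lemma}\label{lem:na}
Let $W=W_{\mu,\theta}$ with $\theta>0$ and $d_1>0$, and let $W_N$ have the law of $W$ given $W\le N$, where $N\geq1$. Then $W_N$ is distributed as a sum of finitely many exchangeable, negatively associated indicators. As $N\to\infty$, we have $D(W_N)\to D(W)$ and $\limsup\delta_{W_N}\le\delta_W$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:ulc}, the finite sequence $jp_j/((n-j+1)p_{j-1})$, $1\le j\le N$, is decreasing when $n$ is large enough. Pemantle's result then applies to the indicators of a uniformly chosen subset of $\{1,\ldots,n\}$ of size $W_N$.

Since $W_N\to W$ in total variation and $\var W_N\to\var W$, it remains to show that $R_{W_N}\le R_W$. Let $F$ be the distribution function of $W$. Given $f$, choose $\tilde f$ with $\Delta\tilde f(j)=|\Delta f(j)|I(j<N)$. Then
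\begin{align*}
\var f(W_N)&=\sum_{i,j<N}\Delta f(i)\Delta f(j)\,\frac{F(i\wedge j)}{F(N)}\Big(1-\frac{F(i\vee j)}{F(N)}\Big)\\
&\le\frac1{F(N)}\sum_{i,j}\Delta\tilde f(i)\Delta\tilde f(j)F(i\wedge j)(1-F(i\vee j))
=\frac{\var\tilde f(W)}{F(N)}\,.
\end{align*}
The right hand side is at most $R_W\ep[\Delta\tilde f(W)^2]/F(N)\le R_W\ep[\Delta f(W_N)^2]$.
\end{proof}

\section{Examples and comparison with other results}\label{sec:egs}

\subsection{Attaining the lower bound}

Since $\eps(v,\alpha)\le1/(4v)$, the definition (\ref{eq:L}) gives
\begin{equation}\label{eq:Lsim}
L(v,\alpha)\sim\frac{4\eps(1-\alpha-\eps)\,v^{-\alpha}e^{-v}}{\Gamma(2-\alpha)}\qquad\text{as }v\to\infty\,,
\end{equation}
uniformly in $\alpha\in(0,1)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $W=W_{\mu,\theta}$. The estimates below are as $\mu\to\infty$, uniformly in $\theta$. By (\ref{eq:rec}) and the series for the incomplete gamma function,
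$$
\sum_{j\ge2}p_j=h_1p_1\sum_{j\ge2}\frac{\mu^{j-1}\Gamma(2-\theta)}{\Gamma(j+1-\theta)}
=h_1p_1\,e^{\mu}\mu^{\theta-1}\int_0^\mu y^{1-\theta}e^{-y}\,dy\,.
$$
Also $p_0\le d_1p_1/\mu$. Hence
\begin{equation}\label{eq:p1}
p_1\sim\frac{\mu^{1-\theta}e^{-\mu}}{\Gamma(2-\theta)}\,.
\end{equation}
Either $\eta=\theta^2/(2(\mu+1))$ or $d_1=0$, so in both cases $\theta^2d_1=2(\mu+1)\eta d_1$. Therefore (\ref{eq:var}) gives
\begin{equation}\label{eq:gap}
\mu-\var W\le\frac{p_1(\theta^2d_1+\mu\eta^2)}{(\mu-1)^2}
\le\frac{(\mu+1)p_1}{(\mu-1)^2}\,2\eta\Big(1-\theta-\frac\eta2\Big)\,.
\end{equation}
For $0<\theta<1$ we have $\eta=2\eps(\mu,\theta)$. Comparing (\ref{eq:p1}) and (\ref{eq:gap}) with (\ref{eq:Lsim}), we obtain
\begin{equation}\label{eq:gapL}
R_W-\var W\le(1+o(1))L(\mu,\theta)\,.
\end{equation}

It remains to match the two moments exactly. We have $p_1=O(\mu e^{-\mu})$, $p_0\le(1-\theta)p_1/\mu$ and $\eta\le2\theta(1-\theta)$. So (\ref{eq:mean}) and (\ref{eq:gap}) give an absolute constant $c$ such that, for large $\mu$,
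\begin{equation}\label{eq:match}
0\le\mu-\var W\le ce^{-\mu}\,,\qquad|\ep W-\var W-\theta|\le ce^{-\mu}\theta(1-\theta)\,.
\end{equation}
Fix a large $v$ and $\alpha\in(0,1)$. The functions $\var W-v$ and $\ep W-\var W-\alpha$ are continuous in $(\mu,\theta)\in[v,v+1]\times[0,1]$. By (\ref{eq:match}), the first is non--positive when $\mu=v$ and positive when $\mu=v+1$. The second is negative when $\theta=0$ and positive when $\theta=1$. By the Poincar\'e--Miranda theorem, they have a common zero.

At this zero, (\ref{eq:match}) shows that $\mu-v$, $\theta/\alpha-1$ and $(1-\theta)/(1-\alpha)-1$ are all $O(e^{-v})$, uniformly in $\alpha$. Since $1-\alpha-\eps\ge(1-\alpha)/2$, it follows from (\ref{eq:Lsim}) that $L(\mu,\theta)\sim L(v,\alpha)$ uniformly. Now apply (\ref{eq:gapL}), Lemma \ref{lem:ulc} and part (a) of the theorem.
\end{proof}

\subsection{Comparison with the bound of Daly and Johnson}

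\begin{example}
Let $W^{(v)}$ be the random variable just constructed with $\alpha=1/2$. For large $v$ it has $\theta>0$ and $d_1>0$, so that $\pr(W^{(v)}=0)>0$ and Lemma \ref{lem:na} applies. Theorem \ref{thm:lower}(b) and Proposition \ref{prop:D} below give
\begin{equation}\label{eq:half}
\delta_{W^{(v)}}\sim\frac{e^{-v}}{4\sqrt\pi\,v^{5/2}}\,,\qquad D(W^{(v)})\sim\frac{\gamma}{2v}\,.
\end{equation}
For this example the term $|\lambda-R_W|$ contributes $(1+o(1))/(2v)$ to (\ref{eq:dj}), and the other term is exponentially small. So (\ref{eq:dj}) is asymptotically within the factor $\sqrt{2\pi e}\approx4.13$ of the distance to the \emph{best} translated Poisson law, and essentially all of the bound comes from its first term.
\end{example}

\section{Translated Poisson approximation and the Poincar\'e constant}\label{sec:pois}

We start from an approximate Stein identity. The quadratic form argument is the one used for (\ref{eq:dj}), and the inequality is a discrete counterpart of Corollary 2.5 of \citet{cfp}.

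\begin{lemma}\label{lem:stein}
Let $X$ be integer--valued, with variance $v$ and mean $v+a$. For bounded $f:\Z\to\mathbb R$,
\begin{equation}\label{eq:stein}
\big|\ep[(X-a)f(X)-vf(X+1)]\big|\le v\sqrt{\delta_X}\,\sqrt{\ep[\Delta f(X)^2]}\,.
\end{equation}
Moreover, with $a^-=\max\{-a,0\}$,
\begin{equation}\label{eq:neg}
\pr(X<0)\le\sqrt{\delta_X}+\frac{a^-}{v}\,\pr(X\le0)\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $R=R_X$, and let $h(j)=f(j)-j\,\ep\Delta f(X)$, so that $\ep\Delta h(X)=0$. The expectation on the left of (\ref{eq:stein}) equals $y=\cov(X,h(X))$. The bilinear form $R\,\ep[\Delta g_1(X)\Delta g_2(X)]-\cov(g_1(X),g_2(X))$ is positive semidefinite. Applying the Cauchy--Schwarz inequality for this form to $g_1(j)=j$ and $g_2=h$ gives
$$
y^2\le(R-v)\big(R\,\ep[\Delta h(X)^2]-\var h(X)\big)\le(R-v)\Big(R\,\ep[\Delta f(X)^2]-\frac{y^2}v\Big)\,.
$$
Rearranging, $y^2\le v(R-v)\ep[\Delta f(X)^2]$, which is (\ref{eq:stein}). The choice $f(j)=I(j\le0)$ gives $v\pr(X<0)\le v\sqrt{\delta_X}+\ep[(X-a)I(X\le0)]$, and hence (\ref{eq:neg}).
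\end{proof}

\subsection{Distance from the translated Poisson family}

Let $\Pi\sim\Po(m)$. For $A\subseteq\Z$, let $f_A$ vanish on $\{j\le0\}$ and solve
$$
mf_A(j+1)-jf_A(j)=I(j\in A)-\pr(\Pi\in A)\,,\qquad j\ge0\,.
$$
By Lemma 1.1.1 of \citet{bhj}, we have $|f_A|\le\min\{1,2m^{-1/2}\}$ and $|\Delta f_A|\le1/m$. For $j<0$ the left hand side of the equation vanishes. So if $X$ has mean $m+b$ and variance $m-t$, then (\ref{eq:stein}) gives
\begin{multline}\label{eq:basic}
\big|\pr(X\in A)-\pr(\Pi\in A)-t\,\ep\Delta f_A(X)+b\,\ep f_A(X)\big|\\
\le\frac{m-t}{m}\sqrt{\delta_X}+\pr(X<0)\,.
\end{multline}
We turn this into a Poisson--Charlier expansion, in the manner of \citet{barbour}. Write $c_1(j)=j-m$ and $c_2(j)=(j-m)^2-j$.

\begin{lemma}\label{lem:exp}
Fix $K>0$. Let $X$ have mean $m+b$ and variance $m-t$, where $|t|\le\rho$, $|b|\le\rho m^{-1/2}$ and $\rho\le K$. For $m$ sufficiently large in terms of $K$, and every $A\subseteq\Z$,
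\begin{multline*}
\pr(X\in A)-\pr(\Pi\in A)=\frac bm\,\ep[c_1(\Pi)I(\Pi\in A)]-\frac t{2m^2}\,\ep[c_2(\Pi)I(\Pi\in A)]\\
+O\big(\sqrt{\delta_X}+\rho m^{-3/2}\big)\,,
\end{multline*}
where the implied constant depends only on $K$.
\end{lemma}

\begin{proof}
Chebyshev's inequality gives $\pr(X\le0)=O(1/m)$. By (\ref{eq:neg}), the right hand side of (\ref{eq:basic}) is then $O(\sqrt{\delta_X}+\rho m^{-2})$. The functions $t\Delta f_A$ and $bf_A$ are uniformly $O(\rho/m)$, so (\ref{eq:basic}) gives $d_{TV}(X,\Pi)=O(\sqrt{\delta_X}+\rho/m)$. Also $d_{TV}(\Pi,\Pi+1)=\max_j\pr(\Pi=j)=O(m^{-1/2})$. We may therefore replace $X$ by $\Pi+1$ in the two expectations in (\ref{eq:basic}), at a cost of $O(\sqrt{\delta_X}+\rho m^{-3/2})$.

To evaluate them, multiply the equation for $f_A$ by $c_i$, and use $\ep c_i(\Pi)=0$ and $\ep[\Pi\phi(\Pi)]=m\ep\phi(\Pi+1)$. This gives
$$
\ep[c_i(\Pi)I(\Pi\in A)]=-m\,\ep[\Delta c_i(\Pi)f_A(\Pi+1)]\,.
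$$
Since $\Delta c_1=1$ and $\Delta c_2=2c_1$, the right hand side is $-m\ep f_A(\Pi+1)$ for $i=1$, and $-2m^2\ep\Delta f_A(\Pi+1)$ for $i=2$.
\end{proof}

\begin{proposition}\label{prop:D}
For $W$ with sufficiently large variance $v$,
$$
D(W)=(\gamma+o(1))\frac{\|\alpha_W\|}{v}+O\big(\sqrt{\delta_W}\big)\,,
$$
where $o(1)\to0$ as $v\to\infty$, uniformly in $W$, and the implied constant is absolute.
\end{proposition}

\begin{proof}
Let $X$ be an integer translate of $W$ with mean $m=v+t$, where $|t|=\|\alpha_W\|$. Let $B=\{j:|j-m|\le\sqrt m\}$. For a standard normal $Z$ we have $\ep[(1-Z^2)I(|Z|\le1)]=2\gamma$ and $\ep|Z^2-1|=4\gamma$. So the central limit theorem and uniform integrability give, as $m\to\infty$,
\begin{equation}\label{eq:clt}
\begin{gathered}
\ep|c_2(\Pi)|\sim4\gamma m\,,\qquad\ep[c_2(\Pi)I(\Pi\in B)]\sim-2\gamma m\,,\\
\ep[c_1(\Pi)I(\Pi\in B)]=o(\sqrt m)\,.
\end{gathered}
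\end{equation}
Apply Lemma \ref{lem:exp} with $b=0$ and $\rho=|t|$. Since $\ep c_2(\Pi)=0$, we get
$$
d_{TV}(X,\Pi)=(\gamma+o(1))|t|/m+O\big(\sqrt{\delta_W}\big)\,,
$$
which proves the upper bound.

For the lower bound we may suppose that $t\ne0$ and $\sqrt{\delta_W}\le|t|/v$, as otherwise it is trivial. Then $d_{TV}(X,\Pi)=O(|t|/m)$. We need only consider $Y\sim k+\Po(\mu)$ with $d_{TV}(X,Y)\le d_{TV}(X,\Pi)$, and for these $d_{TV}(Y,\Pi)=O(|t|/m)$.

For $0\le y\le m^{-1/2}$ we have $|\ep e^{iy\Pi}|\ge e^{-1/2}$, and therefore
$$
e^{\psi(y)}=\frac{\ep e^{iyY}}{\ep e^{iy\Pi}}=1+O(|t|/m)\,,\qquad\text{where }\psi(y)=iky+(\mu-m)(e^{iy}-1)\,.
$$
As $\psi$ is continuous and $\psi(0)=0$, it follows that $\psi(y)=O(|t|/m)$ on this interval. Take $y=m^{-1/2}$. The real part gives $\mu-m=O(|t|)$. The imaginary part then shows that $b=k+\mu-m$ is $O(|t|m^{-1/2})$.

Now $Y$ has mean $m+b$, variance $m-(k-b)$ and $\delta_Y=0$. So Lemma \ref{lem:exp} applies to $Y$, with $\rho=O(|t|)$ and an absolute $K$. Subtracting the expansions for $X$ and $Y$ on the set $B$, and using (\ref{eq:clt}), we obtain
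$$
\pr(X\in B)-\pr(Y\in B)=\frac{\gamma(t-k)}{m}+o(|t|/m)+O\big(\sqrt{\delta_W}\big)\,.
$$
Since $k$ is an integer and $|t|\le1/2$, we have $|t-k|\ge|t|$. This proves the lower bound.
\end{proof}

\subsection{The modulus of stability}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Let $X$ be a translate of $W$ with mean $v+b$, where $|b|=\|\alpha_W\|$. Apply (\ref{eq:basic}) with $m=v$ and $t=0$, then (\ref{eq:neg}), and then the bound (\ref{eq:alpha}) of Theorem \ref{thm:strong}. This gives
\begin{equation}\label{eq:crude}
D(W)\le2\sqrt{\delta_W}+\Big(1+\frac1v\Big)\|\alpha_W\|\le4(v+1)^{3/2}e^{v/2}\sqrt{\delta_W}\,.
\end{equation}
Next, Proposition \ref{prop:D} and the two parts of Theorem \ref{thm:lower} show that
$$
C(v)=(\gamma+o(1))\,e^{v/2}\sup_{0<\alpha<1}\sqrt{G(\alpha)}+O(1)\,,\qquad
G(\alpha)=\frac{e^{-v}\|\alpha\|^2}{vL(v,\alpha)}\,.
$$
Write $\beta=1-\alpha$. By (\ref{eq:Lsim}), uniformly in $\alpha$,
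$$
G(\alpha)\sim\frac{\|\alpha\|^2\,\Gamma(1+\beta)\,v^{-\beta}}{4\eps(\beta-\eps)}\,.
$$
If $\beta\ge1/2$, then $4\eps=\alpha^2/(v+1)$ and $G(\alpha)=O(\sqrt v)$. If $\beta\le v^{-1/2}$, then $G(\alpha)=O(\beta/\eps)=O(\sqrt v)$. In the remaining range, $4\eps=\alpha^2/(v+1)$ and $\beta-\eps\sim\beta$, so
$$
G(\alpha)\sim v\cdot\beta v^{-\beta}\cdot\frac{\Gamma(1+\beta)}{(1-\beta)^2}\,.
$$
The last factor is bounded on this range and tends to $1$ as $\beta\to0$. The factor $\beta v^{-\beta}$ has maximum $1/(e\log v)$, attained at $\beta=1/\log v$, and is $o(1/\log v)$ for $\beta\ge(\log v)^{-1/2}$. Hence $\sup G\sim v/(e\log v)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\ell=\log(1/\delta)$, and suppose that $\delta_W\le\delta$. If $v\le\ell-6\log\ell$, then (\ref{eq:crude}) gives $D(W)\le4(\ell+1)^{3/2}\ell^{-3}=o(1/\ell)$. Otherwise, Proposition \ref{prop:D} gives
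$$
D(W)\le\frac{\gamma+o(1)}{2v}+O(e^{-\ell/2})\le\frac{\gamma+o(1)}{2\ell}\,.
$$
Since $\gamma/2=(8\pi e)^{-1/2}$, this is the required upper bound.

For the lower bound take $W=W^{(\ell)}$, which is $\ulci$. By (\ref{eq:half}), we have $\delta_W<\delta$ for small $\delta$, and $D(W)\sim\gamma/(2\ell)$. Lemma \ref{lem:na} transfers both properties to a sum of exchangeable, negatively associated indicators.
\end{proof}

\subsection{Hyper--Poisson approximation}

For real $a$ and $v>0$, let $\HP(a,v)$ be the law on the integers $j\ge\lfloor a\rfloor$ with mass proportional to $v^j/\Gamma(j+1-a)$. This is a translate of a hyper--Poisson distribution \citep{bardwell}, and equals $a+\Po(v)$ when $a$ is an integer. The next result shows that the instability above comes entirely from requiring $a$ to be an integer.

\begin{proposition}\label{prop:hp}
For every $W$ with mean $\lambda$ and variance $v\in(0,\infty)$,
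$$d_{TV}\big(W,\HP(\lambda-v,v)\big)\le2\sqrt{\delta_W}\,.$$
\end{proposition}

\begin{proof}
Let $\alpha=\alpha_W$, and let $X$ be the translate of $W$ with mean $v+\alpha$. Let $q$ and $Q$ be the mass and distribution functions of $\HP(\alpha,v)$, so that $vq_{j-1}=(j-\alpha)q_j$ for $j\ge1$. For $A\subseteq\Z$, let $\phi_A$ vanish on $\{j\le0\}$, and set
$$
\phi_A(j+1)=\frac1{vq_j}\sum_{i=0}^jq_i\big(I(i\in A)-q(A)\big)\,,\qquad j\ge0\,.
$$
Then $v\phi_A(j+1)-(j-\alpha)\phi_A(j)$ equals $I(j\in A)-q(A)$ for $j\ge0$, and vanishes for $j<0$.

We bound $\Delta\phi_A$ by the usual argument for birth--death equations \citep[see][]{brown}. As $q$ is log--concave, $Q(j)/q_j$ increases and $(1-Q(j))/q_j$ decreases. In particular $\phi_A$ is bounded. For $i,j\geq0$ we have $\phi_{\{i\}}(j+1)=q_i(I(i\le j)-Q(j))/(vq_j)$. So $\Delta\phi_{\{i\}}(j)\le0$ for $i\ne j$, while
$$
v\,\Delta\phi_{\{j\}}(j)=1-Q(j)+\frac{q_jQ(j-1)}{q_{j-1}}\le1\,,
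$$
the fraction being absent for $j=0$. Since $\sum_i\Delta\phi_{\{i\}}(j)=0$, we conclude that $|\Delta\phi_A|\le1/v$. By (\ref{eq:stein}) and (\ref{eq:neg}),
$$
|\pr(X\in A)-q(A)|\le\sqrt{\delta_W}+\pr(X<0)\le2\sqrt{\delta_W}\,.\qedhere
$$
\end{proof}

\section{Proof of Theorem \ref{thm:lower}(a)}\label{sec:proofs}

For $s>0$, let
$$
J(s)=\int_0^1y^{s-1}e^{v(1-y)}\,dy\,.
$$
This function is positive and decreasing, and integration by parts gives
\begin{equation}\label{eq:J}
sJ(s)-vJ(s+1)=1\,.
\end{equation}
We also have $1/s\le J(s)\le e^v/s$ and $J(s)\le e^vv^{-s}\Gamma(s)$. By the last of these bounds, the following result implies Theorem \ref{thm:lower}(a). Its proof uses nothing from the earlier sections except Lemma \ref{lem:stein}.

\begin{theorem}\label{thm:strong}
Let $W$ have variance $v\in(0,\infty)$. If $\alpha=\alpha_W\ne0$ and $\eps=\eps(v,\alpha)$, then
\begin{equation}\label{eq:strong}
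v(R_W-v)\ge\frac{4\eps}{J(1-\alpha-\eps)}\,.
\end{equation}
For any value of $\alpha_W$,
\begin{equation}\label{eq:alpha}
\|\alpha_W\|\le2v\sqrt{v+1}\,e^{v/2}\sqrt{\delta_W}\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $X$ be the translate of $W$ with mean $v+\alpha$. For bounded $f$, write
$$
\Phi(j)=2\big[(j-\alpha)f(j)-vf(j+1)\big]-\Delta f(j)^2\,.
$$
By (\ref{eq:stein}) and the inequality $2xy-y^2\le x^2$,
\begin{equation}\label{eq:dual}
\ep\Phi(X)\le v^2\delta_W=v(R_W-v)\,.
\end{equation}
We construct $f$ for which $\Phi$ is bounded below by a positive constant on all of $\Z$. Put $s=1-\alpha-\eps\in(0,1)$ and $\kappa=2\eps/J(s)$, so that $\kappa\le2\eps s$. Define
$$
f(j)=\begin{cases}\kappa\,J(j-\alpha-\eps)&\text{for }j\ge1\,,\\ 2\eps-\alpha&\text{for }j\le0\,.\end{cases}
$$
Then $f(1)=2\eps$, and $f$ is positive and decreasing on $\{j\ge1\}$. We claim that $\Phi(j)\ge2\kappa$ for every $j$.

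For $j\ge1$, equation (\ref{eq:J}) gives $(j-\alpha)f(j)-vf(j+1)=\kappa+\eps f(j)$. Also $\Delta f(j)^2\le f(j)^2\le2\eps f(j)$. Hence $\Phi(j)\ge2\kappa$.

For $j=0$, we have $\Delta f(0)=\alpha$. Using $\alpha^2\ge4\eps(v+1)$,
$$
\Phi(0)=\alpha^2-4\eps(v+\alpha)\ge4\eps(1-\alpha)\ge4\eps s\ge2\kappa\,.
$$

For $j\le-1$, we have $\Delta f(j)=0$. Using $4\eps\le\alpha$,
$$
\Phi(j)=2(v+\alpha-j)(\alpha-2\eps)\ge\alpha\ge4\eps\ge2\kappa\,.
$$

This proves the claim, and (\ref{eq:strong}) follows from (\ref{eq:dual}).

The bound (\ref{eq:alpha}) is trivial when $\alpha_W=0$. Otherwise we use $J(s)\le e^v/s$ and $s\ge(1-\alpha)/2$ in (\ref{eq:strong}) to obtain
$$
e^vv^2\delta_W\ge2\eps(1-\alpha)=\min\Big\{\frac{\alpha^2(1-\alpha)}{2(v+1)},(1-\alpha)^2\Big\}\ge\frac{\|\alpha\|^2}{4(v+1)}\,.
$$
The last step holds because $\alpha^2(1-\alpha)\ge\|\alpha\|^2/2$ for $0<\alpha<1$.
\end{proof}

\end{document}
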